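\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Ass}{Assumption}[section]
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\bE}{\mathbf E}
\newcommand{\fe}{\mathfrak e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title[Sharp spectral gap of binary collision processes]
{A sharp gap criterion and the low-lying spectrum for bounded binary collision processes on the $d$-dimensional lattice}
\author{Claude}
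\date{Autonomous unpublished manuscript}

\begin{abstract}
Sasada proved that a binary collision process on a cube of side $N$ in $\Z^d$ has spectral gap at least $cN^{-2}$, uniformly in the conserved quantities, if its two-site gap is uniformly positive and the three-site gap of the associated simple-average process exceeds $1/3$. For irreducible models with a uniformly positive two-site gap, it suffices that the $k$-site gap exceed $1/k$ for one $k$. We prove that this condition is also necessary when $d\ge2$ and the collision operator is bounded, and that it is not necessary when $d=1$. We also replace the multiplicative comparison between the lattice and the complete graph by an additive one. Finally, take a bounded model satisfying the criterion, with exponential moments and a local limit theorem, at a fixed density. We prove that $N^2$ times the $j$-th eigenvalue converges for every $j$, and we identify the limit in terms of the Green--Kubo diffusion matrix. This holds in every dimension, for general state spaces and any finite number of conservation laws, without a gradient condition.
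\end{abstract}
\maketitle

\section{Introduction}

The derivation of a hydrodynamic equation for a non-gradient system usually starts from a lower bound of order $N^{-2}$ on the spectral gap in a cube of side $N$ (see \cite{KL}). For binary collision processes, Caputo \cite{Ca} reduced the estimate on the complete graph to a computation on three or four sites, and Sasada \cite{Sa} carried it over to the lattice. The main theorem of \cite{Sa}, Theorem 2.3 there, gives the diffusive bound when $\la(2)>0$ and $\la^*(3)>1/3$. Here $\la(2)$ is the two-site gap of the process, and $\la^*(k)$ is the gap of the process given by simple averages on the complete graph with $k$ sites. Both are minimized over the conserved quantities. For a recent application see \cite{DS}.

Finer results are known for special models. Hermon and Salez \cite{HS} compared zero-range processes with a random walk on any graph, and Kim, Quattropani and Sau \cite{KQS} did so for a class of energy exchange models. Caputo, Quattropani and Sau \cite{CQS} showed that the gap of such models, including the energies of the Kac walk, is attained by a polynomial of degree at most two. These exchange models preserve the degree of polynomials, which a general collision process does not. For non-gradient systems, \cite{GMN,GY} give sharp results on the relaxation of prescribed observables. Such results do not by themselves exclude slower modes carried by rare configurations.

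We improve the theorem of \cite{Sa} in three ways, in the general setting of that paper.

First, we find the exact condition for the diffusive bound (Theorem \ref{thm:crit}). For an irreducible model in dimension $d\ge2$, with $\la(2)>0$ and a bounded collision operator, the bound holds for large $N$ \emph{if and only if} $\la^*(k)>1/k$ for some $k$. Sufficiency is a direct extension of Caputo's argument. The new part is necessity, for which $d=2$ is the critical dimension.

Second, for simple averages we bound the relaxation time on the lattice by a sum of two terms instead of a product (Theorem \ref{thm:gen}). This gives the optimal constant $\pi^2\la(2)$ in the diffusive bound.

Third, for bounded models satisfying the criterion and a standard regularity assumption, we determine the limit of every rescaled low-lying eigenvalue at a fixed density (Theorem \ref{thm:spec}). In particular, the gap is asymptotic to $\pi^2D_1N^{-2}$, where $D_1$ is the least eigenvalue of the Green--Kubo diffusion matrix.

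We begin with the Kac walk. Let $\nu=\nu_{n,\omega}$ be the uniform probability measure on $\{\eta\in\R^n:\sum_x\eta_x^2=\omega\}$, where $\omega>0$. Let $R^{xy}_\theta$ be the rotation by $\theta$ in the plane $(\eta_x,\eta_y)$. For a pair $b=\{x,y\}$, set
\[
E_bf(\eta)=\frac1{2\pi}\int_{-\pi}^{\pi}f(R^{xy}_\theta\eta)\,d\theta,\qquad Q_b=I-E_b .
\]
When $n=N^d$, we identify the sites with $\La_N=\{1,\dots,N\}^d$. Throughout, $b$ runs over all unordered pairs of distinct sites and $e$ over the nearest neighbor bonds. The generators on the complete graph and on the lattice are
\begin{equation}\label{eq:gens}
\cL^*=-\frac1n\sum_bQ_b,\qquad \cL^{*,loc}=-\sum_{e\subset\La_N}Q_e .
\end{equation}
Their spectral gaps $\la^*(n,\omega)$ and $\la^{*,loc}(N,\omega)$ are the infima of the Rayleigh quotients over functions of mean zero. Omitting $\omega$ means taking the infimum over it. By \cite{CCL}, $\la^*(n)=(n+2)/(4n)$. The comparison of \cite{Sa} is the following.

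\begin{theorem}[Sasada]
$\la^{*,loc}(N,\omega)^{-1}\le 96dN^2\,\la^*(N^d,\omega)^{-1}$.
\end{theorem}

Put $\gamma_1(N)=N$, $\gamma_2(N)=\log N$, and $\gamma_d(N)=1$ for $d\ge3$.

\begin{theorem}\label{thm:add}
There is a constant $C_d$, depending only on $d$, such that for $N\ge2$
\begin{equation}\label{eq:add}
\frac1{2d\,\la^*(N^d,\omega)}\le\frac1{\la^{*,loc}(N,\omega)}\le\frac1{1-\cos(\pi/N)}+\frac{C_d\,\gamma_d(N)}{\la^*(N^d,\omega)} .
\end{equation}
\end{theorem}

Next, let $\varrho$ be a probability density on the circle, and let $\la^{loc}(N)$ be the gap of the generalized Kac walk
\[
\cL^{loc}f(\eta)=\sum_{e=\{x,y\}\subset\La_N}\int_{-\pi}^\pi[f(R^{xy}_\theta\eta)-f(\eta)]\,\frac{\varrho(\theta)+\varrho(-\theta)}2\,d\theta .
\]
The estimate in \cite{Sa} is $\la^{loc}(N)\ge\la(2)/(192dN^2)$. Convergence of the spectrum gives the exact value in large cubes.

\begin{theorem}\label{thm:kac}
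For every $d$ and $\varrho$, there is $N_0$ such that for all $N\ge N_0$
\[
\la^{loc}(N)=2\Big(1-\cos\frac\pi N\Big)\int_{-\pi}^\pi\sin^2\theta\,\varrho(\theta)\,d\theta .
\]
\end{theorem}

Theorem \ref{thm:add} is proved in the next subsection. Section 2 states and proves the general results. Section 3 contains examples and the proof of Theorem \ref{thm:kac}.

\subsection{Proof of Theorem \ref{thm:add}}\label{sec:add}

We use only the following structure. Permutations $\varsigma$ of the sites act unitarily on $L^2(\nu)$. The $E_b$ are orthogonal projections fixing the constants, with $\varsigma E_b\varsigma^{-1}=E_{\varsigma b}$ and $\pi_bE_b=E_b$, where $\pi_b$ is the transposition of $b$. In particular,
\[
Q_b\ge\tfrac12(I-\pi_b),\qquad\|f-\pi_bf\|\le2\|Q_bf\| .
\]
Write $\cE^*(f)=\sum_e\|Q_ef\|^2$ and $H=\sum_bQ_b$. Let $\Pi$ be the average over all permutations, and call $f$ symmetric if $\Pi f=f$. In this subsection $C$ depends only on $d$.

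Caputo, Liggett and Richthammer \cite{CLR} proved the following. If the Laplacian of a connected graph has gap $\gamma$, then the sum of $I-\pi_b$ over its edges is at least $\gamma(I-\Pi)$ in every unitary representation of the symmetric group. For $\La_N$ and the complete graph, this gives
\begin{equation}\label{eq:clr}
\cE^*(f)\ge\Big(1-\cos\frac\pi N\Big)\|f-\Pi f\|^2,\qquad H\ge\frac n2(I-\Pi).
\end{equation}

The first lemma is the moving particle estimate of \cite{Sa}.

\begin{lemma}\label{lem:move}
If a self-avoiding path $\Gamma$ joins the two sites of $b$, then $\|Q_bf\|\le2\sum_{e\in\Gamma}\|Q_ef\|$. If $B$ is a box with sides in $[\ell,2\ell]$, then
\[
\frac1{|B|}\sum_{b\subset B}\|Q_bf\|^2\le C\ell^2\sum_{e\subset B}\|Q_ef\|^2 .
\]
\end{lemma}

\begin{proof}
Let $e$ be the last bond of $\Gamma$. The product $\varsigma$ of the transpositions along the other bonds maps $b$ to $e$. Hence $\|Q_bf\|=\|Q_e\varsigma f\|\le\|Q_ef\|+\|\varsigma f-f\|$, and the last term telescopes. For the second claim, use Schwarz's inequality along the paths which adjust one coordinate after another. Their length is at most $C\ell$, and each bond lies on at most $C\ell|B|$ of them.
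\end{proof}

For $q\in\Z_{\ge0}^d$, let $\varphi_q(r)$ be $\prod_i\cos(\pi q_ir_i)$, normalized in $L^2([0,1]^d)$. Let $r_x=(x-(\frac12,\dots,\frac12))/N$. The functions $x\mapsto\varphi_q(r_x)$ with all $q_i<N$ form an eigenbasis of the Laplacian of $\La_N$, orthonormal for the uniform measure. The eigenvalues are
\[
\Delta^N_q=2\sum_i(1-\cos(\pi q_i/N))\ge4|q|^2/N^2 .
\]
Since $n^{-1}\sum_{q\ne0}1/\Delta^N_q\le C\gamma_d(N)$, expansion in this basis and Schwarz's inequality give the usual resistance bound
\begin{equation}\label{eq:res}
(\max u-\min u)^2\le C\gamma_d(N)\sum_e(\nabla_eu)^2,\qquad u:\La_N\to\R .
\end{equation}
Here $\nabla_e$ is the increment along $e$ in the positive direction.

\begin{lemma}\label{lem:sym}
$\la^*(n,\omega)\,\|\Pi f-\nu(f)\|^2\le C\gamma_d(N)\,\cE^*(f)$ for all $f\in L^2(\nu)$.
\end{lemma}

\begin{proof}
We may assume $\la^*=\la^*(n,\omega)>0$. Let $g=\Pi f-\nu(f)$ and $h=(n-1)H^{-1}g$. Then $h$ is symmetric, so $\ip{Q_bh}{Q_{b'}h}=c_{|b\cap b'|}$ for three numbers with $|c_0|,|c_1|\le c_2$. From $\binom n2c_2=\ip h{Hh}$ we get
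\begin{equation}\label{eq:c2}
nc_2\le2\|g\|^2/\la^* .
\end{equation}

Let $\mathcal Z$ be the Euclidean space of weights $w=(w_b)$ with $\sum_{b\ni x}w_b=0$ for all $x$. Define $J:\mathcal Z\to L^2(\nu)$ by $Jw=\sum_bw_bQ_bh$. We have
\[
c_{|b\cap b'|}=c_0+(c_1-c_0)|b\cap b'|+(c_2-2c_1+c_0)1_{b=b'} ,
\]
and the first two terms vanish as quadratic forms on $\mathcal Z$. Thus $\|J\|^2\le4c_2$. As $J$ intertwines the actions of permutations, $F=J^*f\in\mathcal Z$ satisfies
\begin{equation}\label{eq:F}
\sum_e|F-\pi_eF|^2\le16c_2\,\cE^*(f).
\end{equation}

For each $x$, fix a neighbor $x'$. Put $u_x(y)=F_{\{x,y\}}$ for $y\ne x$, and $u_x(x)=F_{\{x,x'\}}$. If $x\notin e$, then $\nabla_eu_x$ is an entry of $F-\pi_eF$. If $e=\{x,y\}$ and $y\ne x'$, then
\[
u_x(y)-u_x(x)=(F_{\{x,y\}}-F_{\{x',y\}})+(F_{\{x',y\}}-F_{\{x',x\}})
\]
is a sum of two of the entries appearing in \eqref{eq:F}. Each entry is used a bounded number of times. Also, $u_x$ sums to zero on $\La_N\setminus\{x\}$. Hence \eqref{eq:res} gives
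\begin{equation}\label{eq:max}
\sum_x\max|u_x|^2\le C\gamma_d(N)\,c_2\,\cE^*(f).
\end{equation}

Cut a Hamiltonian path of $\La_N$ into consecutive pairs, with one triple if $n$ is odd. Let $w$ be $1$ on these pairs, $\frac12$ on the three pairs inside the triple, and $0$ elsewhere. Then $w-\frac1{n-1}\in\mathcal Z$. Since $g=\frac1{n-1}\sum_bQ_bh$ and $\sum_bF_b=0$,
\[
\|g\|^2=\ip fg=\sum_bw_b\ip{Q_bf}{Q_bh}-\sum_bw_bF_b .
\]
By Lemma \ref{lem:move}, the first sum is at most $C(nc_2\cE^*(f))^{1/2}$. By \eqref{eq:max}, the second has modulus at most $C(nc_2\gamma_d(N)\cE^*(f))^{1/2}$. Now apply \eqref{eq:c2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:add}]
The variance of $f$ equals $\|f-\Pi f\|^2+\|\Pi f-\nu(f)\|^2$. So \eqref{eq:clr} and Lemma \ref{lem:sym} give the upper bound. For the lower bound, average the conjugates of $\sum_eQ_e$ over all permutations. There are at most $d(n-1)$ bonds, so the average is at most $2dH/n$.
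\end{proof}

\section{General setting}

Let $X$ be a standard Borel space with a probability measure $\mu$, and let $\xi:X\to\R^m$ be measurable. Write $\xi_x=\xi(\eta_x)$ and $S_V=\sum_{x\in V}\xi_x$. Let $\Theta_n$ be the set of values of $S_n=\xi_1+\dots+\xi_n$. For $\omega\in\Theta_n$, let $\nu=\nu_{n,\omega}$ be $\mu^n$ conditioned on $S_n=\omega$.

As in \cite{Ca,Sa}, these conditional laws are assumed to be given, exchangeable and consistent: given the sites outside $V$, the law of $\eta_V$ is $\nu_{|V|,S_V}$. Let $E_V$ integrate $\eta_V$ against this law. It is an orthogonal projection, both under $\nu$ and under a product of copies of $\mu$. We have $E_VE_W=E_W$ if $V\subset W$, and $E_V$ commutes with $E_W$ if $V\cap W=\emptyset$.

Put $Q_b=I-E_b$ and $H_V=\sum_{b\subset V}Q_b$. Define $\cL^*$, $\cL^{*,loc}$ and their gaps by \eqref{eq:gens}, a gap being $+\infty$ when $\nu$ is a point mass. Consistency gives
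\begin{equation}\label{eq:HV}
H_V\ge k\la^*(k)\,(I-E_V),\qquad|V|=k .
\end{equation}

A collision rule is a measurable family of nonpositive self-adjoint operators $\cL_0^\omega$ on $L^2(\nu_{2,\omega})$. We require that they annihilate constants and commute with the exchange of the two sites, so that they act on unordered pairs. Let $A_e$ be $-\cL_0$ acting on the bond $e$, and set
\[
\cL^{loc}=-\sum_{e\subset\La_N}A_e,\qquad\cE(f)=\sum_{e\subset\La_N}\|A_e^{1/2}f\|^2 .
\]
The gap of $\cL^{loc}$ is $\la^{loc}(N,\omega)$. In the normalization of \cite{Sa}, $\la(2)$ and $\kappa$ are the best constants, uniform in $\omega$, in
\begin{equation}\label{eq:ell}
2\la(2)\,Q_e\le A_e\le2\kappa\,Q_e .
\end{equation}
We call the model bounded if $\kappa<\infty$.

\begin{theorem}\label{thm:gen}
Inequality \eqref{eq:add} holds in the general setting, for all $N\ge2$ and $\omega\in\Theta_{N^d}$, with the same $C_d$. If $\xi_1$ is square integrable and non-constant under $\nu$, then also $\la^{*,loc}(N,\omega)\le1-\cos(\pi/N)$. In that case, for $d\ge3$, the gap $\la^{*,loc}(N,\omega)$ equals $\min\{N^{-2},\la^*(N^d,\omega)\}$ up to factors depending only on $d$.
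\end{theorem}

\begin{proof}
The structure listed at the start of Section \ref{sec:add} is present, so all of that subsection applies. Next,
\begin{equation}\label{eq:lin}
Q_e\sum_xu(x)\xi_x=\tfrac12\nabla_eu\,\nabla_e\xi .
\end{equation}
So for $|q|=1$, each nonzero component of $\sum_x\varphi_q(r_x)\xi_x$ is an eigenfunction with eigenvalue $1-\cos(\pi/N)$. If all components vanished, \eqref{eq:lin} and exchangeability would force $\xi_x=\omega/n$ for all $x$.
\end{proof}

\begin{Ass}\label{ass:irr}
For all $n\ge2$ and $\omega\in\Theta_n$, only the constants in $L^2(\nu_{n,\omega})$ are annihilated by every $Q_b$.
\end{Ass}

\begin{remark}
This irreducibility is tacit in the three-site criterion and cannot be dropped. If $X=\{0,1,4\}$, $\mu$ is uniform and $\xi$ is the identity, then sums of at most three terms determine the terms up to order. Hence $\la^*(3)=\frac12$. But $1+1+1+1=0+0+0+4$, so $\la^*(4)=0$.
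\end{remark}

\begin{theorem}\label{thm:crit}
Suppose that Assumption \ref{ass:irr} holds and $\la(2)>0$. Consider the statements
\begin{itemize}
\item[(a)] $\la^*(k)>1/k$ for some $k\ge3$;
\item[(b)] $\liminf_{n\to\infty}\la^*(n)>0$;
\item[(c)] $\liminf_{N\to\infty}N^2\inf_\omega\la^{loc}(N,\omega)\ge\pi^2\la(2)$;
\item[(d)] $\liminf_{N\to\infty}N^2\inf_\omega\la^{loc}(N,\omega)>0$.
\end{itemize}
Then {\rm(a)$\Leftrightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d)}. If $d\ge2$ and $\kappa<\infty$, all four are equivalent.
\end{theorem}

By Theorem \ref{thm:gen}, the constant in (c) is attained by simple averages, for which $\la(2)=\frac12$. Section \ref{sec:broad} shows that (d) does not imply (a) when $d=1$.

To describe the spectrum at a fixed density, we need a local limit theorem.

\begin{Ass}\label{ass:reg}
$\mu(e^{\delta|\xi|})<\infty$ for some $\delta>0$, and one of the following holds.
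\begin{itemize}
\item[(i)] $\xi$ takes values in $\Z^m$, and the differences of points in the support of its law generate $\Z^m$. We write $p_k$ for the mass function of $S_k$ under $\mu^k$.
\item[(ii)] For all large $k$, $S_k$ has a bounded continuous density $p_k$ under $\mu^k$, and the $\nu_{n,\omega}$ are the usual versions. That is, if $p_n(\omega)>0$ and $n-|V|$ is large, the marginal on $V$ has density $p_{n-|V|}(\omega-S_V)/p_n(\omega)$ with respect to $\mu^V$.
\end{itemize}
\end{Ass}

The formula for the marginals is automatic in case (i). Let $\rho$ and $\chi$ be the mean and the covariance matrix of $\xi$ under $\mu$; the matrix $\chi$ is invertible. Other densities $\rho$ are obtained by tilting $\mu$ exponentially, which does not change $\nu_{n,\omega}$.

Let $P=\mu^{\Z^d}$, let $\tau_x$ be the shifts, let $\fe_i$ be the unit vectors, and put $e_i=\{0,\fe_i\}$. Define a symmetric $m\times m$ matrix $\sigma$ by the variational Green--Kubo formula
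\begin{equation}\label{eq:GK}
v\cdot\sigma v=\inf_u\sum_{i=1}^d\Big\|A_{e_i}^{1/2}\Big(1_{i=1}\,v\cdot\xi_{\fe_1}+\sum_{x\in\Z^d}\tau_xu\Big)\Big\|_{L^2(P)}^2 .
\end{equation}
The infimum is over bounded local functions, so only finitely many $x$ contribute. Let $D_1\le\dots\le D_m$ be the eigenvalues of $\chi^{-1}\sigma$. We will see that $D_1\ge\la(2)$.

Let $\mathcal J=(\Z_{\ge0}^d\setminus\{0\})\times\{1,\dots,m\}$. For finitely supported $\alpha:\mathcal J\to\Z_{\ge0}$, put
\[
\vartheta(\alpha)=\pi^2\sum_{(q,a)\in\mathcal J}\alpha_{q,a}|q|^2D_a .
\]
List these numbers with multiplicity as $0=\vartheta_0<\vartheta_1\le\vartheta_2\le\cdots$. Let $0=\la_0^{loc}(N,\omega)\le\la^{loc}_1(N,\omega)\le\cdots$ be the min--max values of $-\cL^{loc}$, so that $\la_1^{loc}=\la^{loc}$.

\begin{theorem}\label{thm:spec}
Let $d\ge1$. Suppose that $\la(2)>0$, $\kappa<\infty$, and that condition {\rm(b)} and Assumption \ref{ass:reg} hold. If $\omega_N\in\Theta_{N^d}$ and $\omega_N/N^d\to\rho$, then
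\[
\lim_{N\to\infty}N^2\la^{loc}_k(N,\omega_N)=\vartheta_k\qquad\text{for every }k\ge0 .
\]
In particular, $N^2\la^{loc}(N,\omega_N)\to\pi^2D_1$.
\end{theorem}

\begin{remark}
Since $\vartheta_k\to\infty$, each $\la_k^{loc}$ is a true eigenvalue for large $N$. The theorem gives no rate of convergence. Neither it nor the necessity in Theorem \ref{thm:crit} covers unbounded collision operators, such as zero-range processes with unbounded rates.
\end{remark}

\subsection{Proof of Theorem \ref{thm:crit}}

The main work lies in dimension two. There a slow mode of the complete graph, regarded as a function on the lattice, has energy $O(N^{-2})$, which does not contradict (d). We lower its energy by equilibrating it on many different scales and averaging the results.

\begin{proposition}\label{prop:two}
Let $d=2$. Suppose that $n\la^*(n)\le1$ for all $n\ge3$, and that $n\la^*(n)\ge c>0$ for all large perfect squares $n$. Then $N^2\la^{*,loc}(N)\to0$.
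\end{proposition}

\begin{proof}
Let $n=N^2$. All block sizes below stay bounded as $N\to\infty$. No constant depends on $N$, and only $C_\ell$ depends on the scale $\ell$.

\emph{Step 1: a slow symmetric function.}
Choose $\omega$ with $n\la^*(n,\omega)<2$. Take $h$ with $\nu(h)=0$ and $\|h\|=1$ in the spectral subspace of $H$ for $[0,2]$. Since $H$ commutes with $\Pi$, \eqref{eq:clr} shows that $h$ is symmetric when $n>4$. Define $c_0,c_1,c_2$ from $h$ as in Lemma \ref{lem:sym}. Then $\binom n2c_2\le2$, and
\begin{gather*}
\|Hh\|^2=\tbinom n2\Big(c_2+2(n-2)c_1+\tbinom{n-2}2c_0\Big)\le4,\\
\Big\|\sum_{b\ni x}Q_bh\Big\|^2=(n-1)\big(c_2+(n-2)c_1\big)\ge0 .
\end{gather*}
Therefore $c_2\le Cn^{-2}$ and $c_0\le Cn^{-4}$.

Enlarge a set $V$ to a set $\tilde V$ whose cardinality is a large square, at most $C|V|$. By \eqref{eq:HV}, $I-E_V\le I-E_{\tilde V}\le c^{-1}H_{\tilde V}$. Disjoint sets $V,V'$ can be enlarged disjointly, and then the operators attached to them commute. Hence
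\begin{equation}\label{eq:blocks}
\begin{split}
v(|V|):=\|(I-E_V)h\|^2&\le C|V|^2n^{-2},\\
\|(I-E_V)(I-E_{V'})h\|^2&\le C|V|^2|V'|^2n^{-4}.
\end{split}
\end{equation}
For $x\in V$ and $|V|=k$, we have $\|(E_{V\setminus x}-E_V)h\|^2=v(k)-v(k-1)$. So for each $\ell\ge2$ there is $k=k(\ell,N)\in(\ell^2,2\ell^2]$ such that
\begin{equation}\label{eq:incr}
\|(E_{V\setminus x}-E_V)h\|\le C\ell/n\qquad\text{when }|V|=k,\ x\in V .
\end{equation}

\emph{Step 2: one scale.}
Divide $\Z^2$ into horizontal strips of height $\ell$, with a uniform random offset. Enumerate each strip column by column, each column from bottom to top. Cut the enumeration into blocks of $k$ consecutive sites, with an independent uniform offset. The blocks have diameter at most $C\ell$. A given bond is cut, meaning that its ends lie in different blocks, with probability at most $2/\ell$.

Let $E_{\cP}$ be the product of the $E_B$ over the blocks contained in $\La_N$. Let $f_\ell$ be the average of $E_{\cP}h$ over the offsets. Commuting projections satisfy $I-\prod E_B\le\sum(I-E_B)$, so \eqref{eq:blocks} gives $\|f_\ell-h\|^2\le C_\ell/n$.

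Fix a bond $e=\{x,y\}$. Let $U$ be the union of $e$ and the blocks in $\La_N$ that meet it. Since $Q_eE_{\cP}E_U=0$, we always have
\begin{equation}\label{eq:crude}
\|Q_eE_{\cP}h\|\le\|(I-E_U)h\|\le C_\ell/n .
\end{equation}
Suppose now that $e$ is at distance more than $C\ell$ from the boundary. If $e$ is not cut, then $Q_eE_{\cP}h=0$. If it is cut, with $x\in B$ and $y\in B'$, put
\[
z=Q_eE_BE_{B'}h=Q_eE_BE_{B'}(I-E_{B\cup B'})h .
\]
Summing the second bound of \eqref{eq:blocks} over the other blocks gives $\|Q_eE_{\cP}h-z\|^2\le C_\ell n^{-3}$. By \eqref{eq:incr}, $E_BE_{B'}h$ is within $C\ell/n$ of $E_{B\setminus x}E_{B'\setminus y}h$. The last two projections commute with $Q_e$, and $\|Q_eh\|\le C/n$. Thus $\|z\|\le C\ell/n$. Let $z_\ell$ be the average of $z1_{\{e\text{ is cut}\}}$ over the offsets. We have shown
\begin{equation}\label{eq:zl}
\|z_\ell\|\le C/n,\qquad\|Q_ef_\ell-z_\ell\|\le C_\ell n^{-3/2}.
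\end{equation}

\emph{Step 3: distant scales are almost orthogonal.}
Let $L$ be large in terms of $\ell$, and let $e$ be at distance more than $CL$ from the boundary. We claim that
\begin{equation}\label{eq:orth}
|\ip{z_\ell}{z_L}|\le C_\ell L^{-1}n^{-2}.
\end{equation}
Let $W$ be a square of side $C\ell$ containing every possible block of scale $\ell$ that meets $e$. Then $z_\ell$ is invariant under the permutations that fix $W$ pointwise, and $Q_ez_\ell=z_\ell$.

From now on, $B,B',k,z$ refer to scale $L$. If $W$ meets three or more blocks, then it meets two strips, and in one of them a cut falls within the columns of $W$. This has probability at most $C_\ell L^{-2}$. As $\|z\|\le CL/n$, this event contributes at most $C_\ell L^{-1}n^{-2}$. Since $e$ is cut with probability at most $2/L$, it remains to prove
\begin{equation}\label{eq:orth2}
|\ip z{z_\ell}|\le C_\ell n^{-2}\qquad\text{when }W\subset U=B\cup B' .
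\end{equation}

Let $T$ be a uniform $k$-element subset of $U$, and write $\bE$ for its expectation. Put
\[
\Phi(T)=E_TE_{U\setminus T}(I-E_U)h .
\]
By \eqref{eq:blocks}, $\|\Phi(T)\|\le Ck/n$. Also $\Phi(U\setminus T)=\Phi(T)$, and $\Phi(\varsigma T)=\varsigma\Phi(T)$ for permutations $\varsigma$ of $U$. Hence $\ip{\Phi(T)}{z_\ell}$ depends only on $T\cap W$. It equals $\ip z{z_\ell}$ when $T\cap W\in\{B\cap W,B'\cap W\}$. It vanishes when $T\cap W\in\{W,\emptyset\}$, because then $Q_e\Phi(T)=0$. Let $\psi$ be the difference of the indicators of these two events, each divided by its probability. Then
\[
\ip z{z_\ell}=\ip{\bE[\psi\Phi]}{z_\ell},\qquad\bE[\psi^2]\le C_\ell .
\]
The function $\psi$ has mean zero and is invariant under $T\mapsto U\setminus T$. So it is orthogonal to all affine functions of the variables $1_{x\in T}$.

Let $\mathcal T$ be the average over $\varsigma$ of the rank one operators $(\psi\circ\varsigma)\otimes(\psi\circ\varsigma)$. It is nonnegative, commutes with permutations, annihilates affine functions, and has trace at most $C_\ell$. The functions of $T$ decompose into irreducible representations of dimensions $\binom{2k}j-\binom{2k}{j-1}$, $0\le j\le k$, and $j=0,1$ give the affine functions. For large $k$, all other dimensions are at least $k^2$. So each nonzero eigenvalue of $\mathcal T$ has multiplicity at least $k^2$, and $\|\mathcal T\|\le C_\ell k^{-2}$.

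The norm of $\bE[(\psi\circ\varsigma)\Phi]$ does not depend on $\varsigma$. Averaging its square over $\varsigma$ gives
\[
\|\bE[\psi\Phi]\|^2\le\|\mathcal T\|\,\bE\|\Phi\|^2\le C_\ell n^{-2}.
\]
With \eqref{eq:zl}, this proves \eqref{eq:orth2} and hence \eqref{eq:orth}.

\emph{Step 4: averaging over scales.}
Given $M$, choose $\ell_1<\dots<\ell_M$ so far apart that \eqref{eq:orth} is at most $M^{-1}n^{-2}$ for each pair. Let $f=M^{-1}\sum_if_{\ell_i}$. Then $\nu(f)=0$ and $\|f\|\to1$. By \eqref{eq:zl} and \eqref{eq:orth}, all but $O(N)$ bonds satisfy $\|Q_ef\|^2\le(C/M+o(1))n^{-2}$. By \eqref{eq:crude}, the other bonds contribute $O(Nn^{-2})$ in total. Hence $\limsup_Nn\cE^*(f)\le C/M$, and $M$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
For (a)$\Rightarrow$(b) we use the squaring argument of Knabe \cite{Kn} and Caputo \cite{Ca}; the cases $k=3,4$ are in \cite{Ca}. Write $H^2=H+\Sigma_1+\Sigma_0$, where $\Sigma_i$ is the sum of $Q_bQ_{b'}$ over $|b\cap b'|=i$. Note that $\Sigma_0\ge0$. By \eqref{eq:HV}, $H_V^2\ge k\la^*(k)H_V$ when $|V|=k$. Averaging over $V$ gives
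\[
t_2H+t_3\Sigma_1+t_4\Sigma_0\ge k\la^*(k)\,t_2H,
\]
where $t_i$ is the probability that $V$ contains $i$ given sites. We have $t_4\le t_3$ and $t_2/t_3=(n-2)/(k-2)$. So $H^2\ge sH$, where
\[
s=1+(k\la^*(k)-1)\frac{n-2}{k-2}.
\]
By Assumption \ref{ass:irr}, $n\la^*(n)\ge s$ for $n\ge k$, which gives (b).

The implications (b)$\Rightarrow$(a) and (c)$\Rightarrow$(d) are trivial. Since $\gamma_d(N)=o(N^2)$, Theorem \ref{thm:gen} and \eqref{eq:ell} give (b)$\Rightarrow$(c).

Assume (d) and $\kappa<\infty$. By \eqref{eq:ell} and the lower bound in \eqref{eq:add}, $N^d\la^*(N^d)\ge cN^{d-2}$ for large $N$. If $d\ge3$, this gives (a). If $d=2$ and (a) fails, then Proposition \ref{prop:two} and \eqref{eq:ell} contradict (d).
\end{proof}

\subsection{Proof of Theorem \ref{thm:spec}}

We follow the scheme of compact convergence of quadratic forms \cite{KS}: compactness, a lower bound, and matching test functions. The main new step is compactness, where Lemma \ref{lem:sym} excludes slow modes carried by rare events. The lower bound uses two-scale convergence \cite{Al} and a version of Varadhan's theorem on closed forms \cite{V}.

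Write $n=N^d$, $\nu=\nu_{n,\omega_N}$ and $\rho_N=\omega_N/n$. By (b), \eqref{eq:HV} and Lemma \ref{lem:move}, for large sets $V$ and large boxes $B$ with sides in $[\ell,2\ell]$,
\begin{equation}\label{eq:poin}
\|f-E_Vf\|^2\le\frac C{|V|}\sum_{b\subset V}\|Q_bf\|^2,\qquad
\|f-E_Bf\|^2\le C\ell^2\sum_{e\subset B}\|Q_ef\|^2 .
\end{equation}
These inequalities hold under $\nu$ and under $P$.

\subsubsection*{Equivalence of ensembles}
For large $N$, let $\mu_N$ be the exponential tilt of $\mu$ with mean $\rho_N$. Then $d\mu_N/d\mu\to1$ in $L^2(\mu)$. Let $p_k^N$ be the corresponding tilt of $p_k$, and let $\mathfrak g$ be the centered Gaussian density with covariance $\chi$. The classical local limit theorem gives
\begin{equation}\label{eq:llt}
\sup_s\big|k^{m/2}p^N_k(s)-\mathfrak g\big((s-k\rho_N)/\sqrt k\big)\big|\to0\qquad(k,N\to\infty).
\end{equation}
Its Fourier proof is uniform in $N$. Indeed, the characteristic functions converge uniformly and the third moments are bounded. In case (ii), a fixed power of the characteristic function is bounded in $L^1$ by Plancherel's identity.

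By \eqref{eq:llt}, the marginal of $\nu$ on $V$ is at most $C\mu_N^V$ whenever $|V|\le3n/4$. Call a local function $w$ \emph{tempered} if all its moments under $P$ are finite. Its mean $\mu_N(w)$ under the tilted product measure tends to $P(w)$. Splitting $\La_N$ into two halves and using moment bounds for finitely dependent variables, we get
\begin{equation}\label{eq:mom}
\Big\|\sum_xc_x(\tau_xw-\mu_N(w))\Big\|_{L^p(\nu)}\le C_{p,w}\sqrt n\,\max_x|c_x|,\qquad p<\infty .
\end{equation}
Such sums run over those $x$ for which $\tau_xw$ depends only on sites in $\La_N$.

Consider the fields $n^{-1/2}\sum_xG(r_x)\cdot(\xi_x-\rho_N)$, where $G:[0,1]^d\to\R^m$ is continuous or is constant on the cubes of a regular grid. They converge jointly, with all moments, to a centered Gaussian field with variance $\int(G-\int G)\cdot\chi(G-\int G)\,dr$. For step functions, convergence in law follows from \eqref{eq:llt} and Scheff\'e's lemma. The rest follows from \eqref{eq:mom}.

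Choose a basis $(v_a)$ of $\R^m$ with $v_a\cdot\chi v_{a'}=1_{a=a'}$ and $v_a\cdot\sigma v_{a'}=D_a1_{a=a'}$. Put $\xi^a=v_a\cdot\xi$ and
\[
Y^N_j=n^{-1/2}\sum_x\varphi_q(r_x)\,v_a\cdot(\xi_x-\rho_N),\qquad j=(q,a)\in\mathcal J .
\]
Their limits $Y_j$ are independent standard normal variables which generate the Gaussian field. Write $\mathbf P$ and $\bE$ for their law and expectation. A polynomial will mean a polynomial in finitely many of these variables. Let $\mathsf H_\alpha$ be the orthonormal Hermite polynomials, and put
\[
\cE_\infty(f)=\sum_\alpha\vartheta(\alpha)\,\bE[f\mathsf H_\alpha]^2 .
\]
For a polynomial $F$, this equals $\pi^2\sum_{j=(q,a)}|q|^2D_a\,\bE[(\partial_jF)^2]$.

For $f_N\in L^2(\nu)$ and $f\in L^2(\mathbf P)$, write $f_N\to f$ if for every $\eps>0$ there is a polynomial $F$ with $\|f-F(Y)\|<\eps$ and $\limsup_N\|f_N-F(Y^N)\|<\eps$. This convergence preserves linear combinations and inner products.

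\begin{lemma}\label{lem:cpt}
If $\|f_N\|^2+N^2\cE^*(f_N)$ is bounded, then a subsequence converges in this sense.
\end{lemma}

\begin{proof}
By a diagonal argument, it suffices to find, for any $\eps>0$ and within any subsequence, a further subsequence and a polynomial $F$ with $\limsup\|f_N-F(Y^N)\|<\eps$.

Let $\cP$ be the partition of $\La_N$ into $M^d$ boxes $B_i$ induced by the grid of mesh $1/M$, where $M\ge2$. Put $E_\cP=\prod_iE_{B_i}$. By \eqref{eq:poin}, for large $N$,
\begin{equation}\label{eq:coarse}
\|f-E_\cP f\|^2\le CM^{-2}N^2\cE^*(f).
\end{equation}

\emph{Step 1: reduction to bounded functions.}
We use the logarithmic Sobolev inequality of Salez \cite[Theorem 5]{Sal}. Consider the uniform measure on colorings of $n$ points with prescribed color counts, the least being $n_{\min}$. Then
\[
\mathrm{Ent}(u^2)\le\frac4{\log2}\log\Big(\frac n{n_{\min}}\Big)\,\frac1{2n}\sum_b\|u-\pi_bu\|_2^2 .
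\]
Jensen's inequality gives $\mathrm{Ent}(u^2)\ge\|u\|_2^2\log(\|u\|_2^2/\|u\|_1^2)$. Hence $\|u\|_2^2\le t^{-1}\mathrm{Ent}(u^2)+e^t\|u\|_1^2$ for all $t>0$.

Let $g\ge0$, and let $\tilde g$ be its average over the permutations preserving each $B_i$. Then $\|g-\tilde g\|\le\|g-E_\cP g\|$. Fix $\eta$ and rearrange its entries uniformly at random. The value of $\tilde g$ depends only on the box to which each entry is sent. It is therefore a function $u$ of a coloring as above, and $\|u\|_1=\Pi g(\eta)$.

The operator $\sum_b(I-\pi_b)$ commutes with permutations, so its quadratic form at $\tilde g$ is at most that at $g$. Integrating over $\eta$ and using Lemma \ref{lem:move}, we obtain
\[
\|\tilde g\|^2\le C_Mt^{-1}N^2\cE^*(g)+e^t\|\Pi g\|^2 .
\]
By Lemma \ref{lem:sym} and (b), $\|\Pi g\|^2\le\nu(g)^2+C\gamma_d(N)\cE^*(g)$. Now choose $M$, then $t$, then $N$ large. For every $\delta>0$ we get
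\[
\|g\|^2\le\delta N^2\cE^*(g)+C_\delta\,\nu(g)^2\qquad(g\ge0,\ N\ge N_\delta).
\]
Apply this to $g=(|f_N|-K)_+$, which satisfies $\nu(g)\le C/K$. Contractions of $\R$ do not increase $\cE^*$, since it is a sum of conditional variances. Hence $\limsup_N\|g\|\to0$ as $K\to\infty$. After truncation, we may assume $|f_N|\le K$.

\emph{Step 2: smoothing.}
Fix $0<\theta<1$. Choose independently in each $B_i$ a uniform subset $U_i$ of size $\lfloor\theta|B_i|\rfloor$, and let $U=\bigcup_iU_i$. A pair lies in $U$ with probability at most $\theta^2$. By \eqref{eq:poin} and Lemma \ref{lem:move}, some choice of $U$ satisfies $\|f_N-E_Uf_N\|^2\le C\theta$. By \eqref{eq:coarse}, the function
\[
\tilde f_N=E_\cP E_UE_\cP f_N
\]
is within $C(M^{-1}+\sqrt\theta)$ of $f_N$. Fix $M$ and $\theta$ so that this is small.

The function $E_\cP f_N$ depends only on the sums $S_{B_i}$. Hence $E_UE_\cP f_N$ is a function of the sums $t_i=S_{B_i\setminus U_i}$, bounded by $K$. To obtain $\tilde f_N$, we integrate it against $\prod_ik_i^N(S_{B_i},t_i)$, where
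\[
k^N_i(s,t)=p^N_{|B_i|-|U_i|}(t)\,p^N_{|U_i|}(s-t)\big/p^N_{|B_i|}(s).
\]
Suppose that $(s_N-|B_i|\rho_N)/\sqrt n$ and $(s'_N-|B_i|\rho_N)/\sqrt n$ have the same finite limit. By \eqref{eq:llt} and Scheff\'e's lemma, the total variation distance between $k^N_i(s_N,\cdot)$ and $k^N_i(s_N',\cdot)$ tends to zero.

Thus $\tilde f_N=\Psi_N(\hat S^N)$, where $\hat S^N_i=(S_{B_i}-|B_i|\rho_N)/\sqrt n$ and the $\Psi_N$ are uniformly bounded and asymptotically equicontinuous on bounded sets. In case (i) they are defined on grids of vanishing mesh. By the Arzel\`a--Ascoli argument, a subsequence converges locally uniformly to a bounded continuous $\Psi$. Since $\hat S^N$ converges in law to a Gaussian vector $\hat S$, we have $\|\tilde f_N-\Psi(\hat S^N)\|\to0$.

Finally, polynomials are dense in $L^2(\mathbf P)$, and
\[
\|\Psi(\hat S^N)-F(Y^N)\|\to\|\Psi(\hat S)-F(Y)\| . \qedhere
\]
\end{proof}

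\subsubsection*{Closed forms}
In the next two lemmas, norms are taken under $P$.

\begin{lemma}\label{lem:inv}
If $\phi\in L^2(\mu)$ and $Q_{\{1,2\}}(\phi(\eta_1)+\phi(\eta_2))=0$, then $\phi$ is an affine function of $\xi$.
\end{lemma}

\begin{proof}
We may assume that $\phi$ is orthogonal to the affine functions of $\xi$. Then $|\mu(\phi e^{it\cdot\xi})|\le C\min\{1,|t|^2\}$. By \eqref{eq:poin}, $\sum_{x\le k}\phi(\eta_x)=h_k(S_k)$ for large $k$ and some function $h_k$. The Fourier transform of $h_kp_k$ is $k\,\mu(\phi e^{it\cdot\xi})\,\mu(e^{it\cdot\xi})^{k-1}$. Fourier inversion gives $|h_k|p_k\le Ck^{-m/2}$ almost everywhere. By the local limit theorem, the sequence $h_k(S_k)$ is tight. The central limit theorem now forces $\phi=0$.
\end{proof}

Let $\cH=\bigoplus_{i=1}^dQ_{e_i}L^2(P)$. For $\zeta\in\cH$, write $\zeta_{x+e_i}=\tau_x\zeta_i$. The operator $A=\bigoplus_iA_{e_i}$ is bounded and invertible on $\cH$. For a local function $u$ and for $p=(p_1,\dots,p_d)\in(\R^m)^d$, define
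\[
(\nabla u)_i=\sum_xQ_{e_i}\tau_xu,\qquad(\mathsf l_p)_i=\tfrac12\,p_i\cdot(\xi_{\fe_i}-\xi_0).
\]
Let $\cH_{lin}$ be the space of all $\mathsf l_p$. Let $\cH_{ex}$ be the closure of the $\nabla u$ with $u$ bounded and local; it contains $\nabla u$ for every local $u\in L^2(P)$. The two spaces are orthogonal, because $\sum_xP((\xi_{\fe_i}-\xi_0)\tau_xu)$ telescopes to zero. With \eqref{eq:ell}, this gives $D_1\ge\la(2)$. Moreover,
\begin{equation}\label{eq:cell}
\min_{\psi\in\cH_{ex}}\ip{\mathsf l_p+\psi}{A(\mathsf l_p+\psi)}=\sum_ip_i\cdot\sigma p_i .
\end{equation}
Indeed, the minimizer is linear in $p$, so the left side is a quadratic form. By lattice symmetry, it is invariant under permutations and sign changes of the $p_i$. It is therefore determined by \eqref{eq:GK}.

Let $V_L=\{-L,\dots,L\}^d$, and let $P_V$ be conditional expectation given $\eta_V$. Call $\zeta\in\cH$ \emph{closed} if for every large $L$ there is a square integrable function $g$ of $\eta_{V_L}$ with $Q_eg=P_{V_L}\zeta_e$ for all $e\subset V_L$. The next lemma is Varadhan's decomposition; see \cite{V,KL}, and \cite{BS} for general finite state spaces. The averaging construction is Varadhan's. We treat its boundary terms with the Hoeffding decomposition, which works for any $X$.

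\begin{lemma}\label{lem:closed}
Every closed $\zeta$ belongs to $\cH_{lin}\oplus\cH_{ex}$.
\end{lemma}

\begin{proof}
Take the function $g$ for the cube $V_{2L}$, normalized so that $E_{V_{2L}}g=0$. Using \eqref{eq:poin},
\begin{equation}\label{eq:g}
\|Q_eg\|+\|g-\pi_eg\|\le C\quad(e\subset V_{2L}),\qquad\|g\|^2\le CL^{d+2}.
\end{equation}
Let $g=\sum_Tg_T$ be the orthogonal Hoeffding decomposition, so that $P_Vg=\sum_{T\subset V}g_T$. Put
\[
u=Z^{-1}\sum_{r=1}^LP_{V_r}g,\qquad Z=\sum_{r=1}^L2r(2r+1)^{d-1}\asymp L^{d+1}.
\]
Then $(\nabla u)_i=Z^{-1}\sum_{r,x}\tau_{-x}Q_{x+e_i}P_{V_r}g$. Exactly $Z$ terms have $x+e_i\subset V_r$, and each equals $P_{V_r-x}\zeta_i$. Their average converges to $\zeta_i$.

The remaining terms come from two opposite faces. By symmetry, it is enough to treat the face $x_i=r$. Its contribution is $Q_{e_i}\beta^L$, where
\[
\beta^L=Z^{-1}\sum_{x\in\Gamma}\tau_{-x}\beta_x,\qquad\beta_x=\sum_{T:\,x\in T\subset V_{x_i}}g_T,
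\]
and $\Gamma=\{x:1\le x_i\le L,\ x\in V_{x_i}\}$.

We first show that $\beta^L$ is bounded. Let $y=x+\fe_i$, and let $\mathcal A_x$ be the family of sets $T$ with $y\in T\subset(V_{x_i}\setminus\{x\})\cup\{y\}$. Exchanging $x$ and $y$ and using \eqref{eq:g}, we get
\[
\|\beta_x\|^2\le C+2\sum_{T\in\mathcal A_x}\|g_T\|^2 .
\]
The families $\mathcal A_x$ are disjoint, because $y$ is the unique point of $T$ with largest supremum norm. So $\sum_{x\in\Gamma}\|\beta_x\|^2\le CL^{d+2}$. Since $|\Gamma|\le CL^d$, Schwarz's inequality gives $\|\beta^L\|\le C$.

Next, for every fixed finite $T$ with $|T|\ge2$,
\begin{equation}\label{eq:deg2}
Z^{-1}\sum_{x\in\Gamma}\|g_{x+T}\|\to0 .
\end{equation}
To see this, choose sets $T_1,\dots,T_M$ of size $|T|$, no two of which are translates. Each is obtained from $T$ by finitely many nearest neighbor transpositions. So by \eqref{eq:g}, $\|g_{x+T}\|\le\|g_{x+T_l}\|+C_M$ for $x\in\Gamma$ and large $L$. Also $\sum_{l,x}\|g_{x+T_l}\|^2\le\|g\|^2$. Averaging over $l$ bounds the left side of \eqref{eq:deg2} by $CM^{-1/2}+C_M/L$, which proves it.

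Write $g_{\{x\}}=\phi_x(\eta_x)$. By \eqref{eq:deg2}, any weak limit point of $\beta^L$ has the form $\phi(\eta_0)$, where $\phi$ is a weak limit of $Z^{-1}\sum_{x\in\Gamma}\phi_x$. For $e=\{x,y\}$ as above, \eqref{eq:g} gives $\|\phi_x-\phi_y\|\le C$ and $\|Q_eP_eg\|\le C$. Hence
\[
\|Q_e(\phi_x(\eta_x)+\phi_x(\eta_y))\|\le C+\|g_e\| .
\]
Sum over $x\in\Gamma$, divide by $Z$ and use \eqref{eq:deg2}. This shows that $\phi$ satisfies the hypothesis of Lemma \ref{lem:inv}, so it is affine in $\xi$.

Along a subsequence, therefore, $\nabla u$ converges weakly to $\zeta+\mathsf l_p$ for some $p$. The space $\cH_{ex}$ is weakly closed, so it contains this limit.
\end{proof}

\subsubsection*{Convergence of the Dirichlet forms}
Let $\cK=L^2(dr\otimes\mathbf P;\cH)$. A \emph{test field} $W$ is a finite sum of terms $G(r)F(Y)w$, where $G$ is smooth on $[0,1]^d$, $F$ is a polynomial, and $w\in\cH$ has tempered components. Test fields are dense in $\cK$. We discretize each term by
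\[
W_e^N=G(r_x)\,F(E_eY^N)\,\tau_xw_i,\qquad e=x+e_i,
\]
with the value $0$ if $\tau_xw_i$ involves sites outside $\La_N$. Note that $Q_eW_e^N=W_e^N$. We have
\begin{equation}\label{eq:two}
\frac1n\sum_e\ip{W_e^N}{A_e^sW_e^N}\to\ip W{A^sW}_\cK,\qquad s=-1,0,1,
\end{equation}
where the inverse is taken on the range of $Q_e$. Indeed, the factors $F(E_eY^N)$ commute with $A_e$. So each cross term is the expectation of a product of such factors with a translate of the tempered function $E_{e_i}[w_iA_{e_i}^sw_i']$. By \eqref{eq:lin}, $Y_j^N-E_eY_j^N=O(N^{-1}n^{-1/2})$ in every $L^p(\nu)$. We may thus replace $E_eY^N$ by $Y^N$ and apply \eqref{eq:mom}.

\begin{lemma}\label{lem:inf}
If $f_N\to f$, then $\liminf_NN^2\cE(f_N)\ge\cE_\infty(f)$.
\end{lemma}

\begin{proof}
We may assume that $N^2\cE(f_N)$ has a finite limit. Put
\[
T_N(W)=Nn^{-1/2}\sum_e\ip{W_e^N}{f_N}=Nn^{-1/2}\sum_e\ip{W_e^N}{Q_ef_N}.
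\]
By Schwarz's inequality and \eqref{eq:two}, $\limsup_N|T_N(W)|\le C\|W\|_\cK$. For the same reason, $T_N(W)$ changes by $o(1)$ if the $W^N_e$ are modified within the range of $Q_e$ by errors whose squared norms sum to $o(n)$.

By separability, there are a subsequence and $\zeta\in\cK$ such that $T_N(W)\to\ip\zeta W_\cK$ for all test fields. We have
\[
N^2\cE(f_N)\ge2T_N(W)-\frac1n\sum_e\ip{W_e^N}{A_e^{-1}W_e^N}.
\]
Taking the limit and then the supremum over $W$ gives
\begin{equation}\label{eq:lsc}
\lim_NN^2\cE(f_N)\ge\ip\zeta{A\zeta}_\cK .
\end{equation}

\emph{Step 1: closedness.}
Fix $G$ and $F$, and let $\bar\zeta=\int\bE[GF\zeta]\,dr\in\cH$. Let $V=V_L$ with $L$ large. Take bounded functions $(w_e)_{e\subset V}$ of $\eta_V$ with $Q_ew_e=w_e$, and define $\hat w\in\cH$ by $\hat w_i=\sum_{y:\,y+e_i\subset V}\tau_{-y}w_{y+e_i}$. Then $\ip{\bar\zeta}{\hat w}=\sum_{e\subset V}P(\bar\zeta_ew_e)$. A modification of the kind just described gives
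\[
T_N(GF\hat w)=\frac N{\sqrt n}\sum_{x:\,x+V\subset\La_N}G(r_x)\Big\langle F(E_{x+V}Y^N)\,\tau_x\sum_{e\subset V}w_e,\ f_N\Big\rangle+o(1).
\]
The left entry is annihilated by $E_{x+V}$, so we may replace $f_N$ by $f_N-E_{x+V}f_N$. By \eqref{eq:poin}, $\sum_x\|f_N-E_{x+V}f_N\|^2\le C_LN^{-2}$. Schwarz's inequality and \eqref{eq:mom} now give
\[
\Big|\sum_{e\subset V}P(\bar\zeta_ew_e)\Big|\le C_{L,G,F}\Big\|\sum_{e\subset V}w_e\Big\|_{L^2(P)}.
\]
By the Riesz theorem, there is a square integrable function $g$ of $\eta_V$ such that $\sum_eP(\bar\zeta_ew_e)=P(g\sum_ew_e)$ for all such families. This means that $Q_eg=P_V\bar\zeta_e$. So $\bar\zeta$ is closed.

Since $G$ and $F$ are arbitrary, Lemma \ref{lem:closed} shows that $\zeta$ takes values in $\cH_{lin}\oplus\cH_{ex}$. Write its linear part as $\mathsf l_p$, where $p_i=\sum_ap_i^a(r,Y)v_a$. Then $p_i^a=P((\xi^a_{\fe_i}-\xi^a_0)\zeta_i)$, and \eqref{eq:cell} gives
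\begin{equation}\label{eq:pa}
\ip\zeta{A\zeta}_\cK\ge\sum_aD_a\int\bE|p^a|^2\,dr .
\end{equation}

\emph{Step 2: the relation between $p$ and $f$.}
Fix $j=(q,a)$ and a polynomial $F$. Take the test field with components $\partial_i\varphi_q(r)F(Y)(\xi^a_{\fe_i}-\xi^a_0)$. Replacing derivatives by difference quotients gives $T_N(W)=\ip{\Xi_N}{f_N}+o(1)$, where
\[
\Xi_N=N^2n^{-1/2}\sum_e\nabla_e\varphi_q\,\nabla_e\xi^a\,F(E_eY^N).
\]
Expand $F$ around $Y^N$, using \eqref{eq:lin}. Up to an error $O(N^{-1}n^{-1/2})$ in $L^2(\nu)$, $\Xi_N$ equals
\[
N^2\Delta_q^NY^N_jF(Y^N)-\sum_{j'=(q',a')}\partial_{j'}F(Y^N)\,\frac{N^2}{2n}\sum_e\nabla_e\varphi_q\nabla_e\varphi_{q'}\nabla_e\xi^a\nabla_e\xi^{a'} .
\]
By \eqref{eq:mom}, the coefficient of $\partial_{j'}F$ tends to $\pi^2|q|^21_{j=j'}$ in every $L^p(\nu)$. Therefore
\[
\int\bE[F\,\nabla\varphi_q\cdot p^a]\,dr=\pi^2|q|^2\,\bE[(Y_jF-\partial_jF)f] .
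\]
For $F=\mathsf H_\alpha$, we have $Y_jF-\partial_jF=\sqrt{\alpha_j+1}\,\mathsf H_{\alpha+\delta_j}$. The vector fields $\mathsf H_\alpha\nabla\varphi_q/(\pi|q|)$ are orthonormal, so Bessel's inequality gives
\[
\int\bE|p^a|^2\,dr\ge\pi^2\sum_{\alpha,q}\alpha_{q,a}|q|^2\,\bE[f\mathsf H_\alpha]^2 .
\]
Combine this with \eqref{eq:lsc} and \eqref{eq:pa}.
\end{proof}

\begin{lemma}\label{lem:sup}
For each $\eps>0$ there are linear maps $F\mapsto F_N$ from the polynomials to $L^2(\nu)$ such that $F_N\to F$ and $\lim_NN^2\cE(F_N)\le(1+\eps)\cE_\infty(F)$.
\end{lemma}

\begin{proof}
Let $\mathsf l_{i,a}$ be $\mathsf l_p$ with $p_i=v_a$ and all other entries zero. Choose bounded local functions $u_{i,a}$ such that $\nabla u_{i,a}$ is close to the corresponding minimizer in \eqref{eq:cell}, and put $w_{i,a}=\mathsf l_{i,a}+\nabla u_{i,a}$. Since the minimizer is linear in $p$, we can ensure that
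\begin{equation}\label{eq:near}
\ip w{Aw}\le(1+\eps)\sum_aD_a|p^a|^2\qquad\text{for every }w=\sum_{i,a}p_i^aw_{i,a}.
\end{equation}
For $j=(q,a)$, set
\begin{gather*}
R_j=\frac1{N\sqrt n}\sum_{i,x}\partial_i\varphi_q(r_x)\big(\tau_xu_{i,a}-\mu_N(u_{i,a})\big),\\
F_N=F(Y^N)+\sum_j\partial_jF(Y^N)R_j .
\end{gather*}
By \eqref{eq:mom}, $R_j=O(1/N)$ in every $L^p(\nu)$, so $F_N\to F$. Taylor expansion around $E_eY^N$ gives, in $L^2(\nu)$ and uniformly in $e$,
\[
N\sqrt n\,Q_eF_N=\sum_j\partial_jF(E_eY^N)\,N\sqrt n\,Q_e(Y^N_j+R_j)+O(1/N).
\]
The right side is $O(1)$ for every bond. Outside a boundary layer of fixed width, it equals $W_e^N+O(1/N)$, where $W=\sum_{j=(q,a)}\sum_i\partial_i\varphi_q\,\partial_jF\,w_{i,a}$. Since $\kappa<\infty$, \eqref{eq:two} gives $N^2\cE(F_N)\to\ip W{AW}_\cK$. By \eqref{eq:near} and the orthogonality of the $\nabla\varphi_q$, this is at most $(1+\eps)\cE_\infty(F)$.
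\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
Apply Lemma \ref{lem:sup} to the span of the Hermite polynomials belonging to $\vartheta_0,\dots,\vartheta_k$. The min--max principle gives $\limsup_NN^2\la_k^{loc}\le\vartheta_k$.

Conversely, take a subsequence along which $N^2\la_k^{loc}$ tends to its lower limit $\vartheta$. Choose orthonormal $f_N^0,\dots,f_N^k$ on whose span $N^2\cE(\cdot)\le(\vartheta+o(1))\|\cdot\|^2$. By \eqref{eq:ell} and Lemma \ref{lem:cpt}, along a further subsequence they converge to orthonormal $f^0,\dots,f^k$. By Lemma \ref{lem:inf}, $\cE_\infty(\cdot)\le\vartheta\|\cdot\|^2$ on the span of the limits. Hence $\vartheta_k\le\vartheta$.
\end{proof}

\section{Examples}

\subsection{Kac walk}
Take $X=\R$, $\xi(\eta)=\eta^2$, and let $\mu$ be the standard Gaussian law. Assumption \ref{ass:reg}(ii) holds, and (b) follows from $\la^*(n)\ge\frac14$.

\begin{proof}[Proof of Theorem \ref{thm:kac}]
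By scaling, we may take $\omega=N^d$. On functions of mean zero on the circle, the eigenvalues of $-\cL_0$ are $1-\int\cos(k\theta)\varrho(\theta)\,d\theta$, $k\ge1$. They are positive and tend to $1$. Thus $\la(2)>0$ and $\kappa\le1$.

Put $D=\int\sin^2\theta\,\varrho(\theta)\,d\theta$. A direct computation gives $A_e\nabla_e\xi=2D\,\nabla_e\xi$. So $A\mathsf l_p=2D\,\mathsf l_p$ is orthogonal to $\cH_{ex}$. The minimizer in \eqref{eq:cell} is therefore zero, and $D_1=D$.

By \eqref{eq:lin}, the $d$ functions $Y^N_{q,1}$ with $|q|=1$ are eigenfunctions with eigenvalue $2D(1-\cos(\pi/N))\sim\pi^2D/N^2$. By Theorem \ref{thm:spec}, $N^2\la^{loc}_{d+1}\to2\pi^2D$. So for large $N$, these functions and the constants span the whole spectral subspace for $[0,\frac32\pi^2DN^{-2}]$.
\end{proof}

\subsection{Energy exchange and multi-species exclusion}
For the energy exchange models of \cite{GKS}, take $X=(0,\infty)$, $\xi(\eta)=\eta$, and a Gamma law $\mu$ with shape $s>0$. By \cite[Section 3.2]{Sa}, $\la^*(n)=(sn+1)/(n(2s+1))$. So Theorem \ref{thm:spec} applies in every dimension to each reversible, exchange-symmetric collision rule with bounded rate and $\la(2)>0$.

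For an example with several conservation laws, let $X=\{0,\dots,m\}$, let $\mu$ have full support, and put $\xi(\eta)=(1_{\eta=a})_{1\le a\le m}$. Let neighboring species $a\ne a'$ exchange places at arbitrary rates $c(a,a')=c(a',a)>0$. Here $Q_b=\frac12(I-\pi_b)$, so $\la^*(n)\ge\frac12$ by \eqref{eq:clr}. Theorem \ref{thm:spec} gives the limit of the low-lying spectrum whenever all species have positive limiting density.

\subsection{A model at the threshold}\label{sec:broad}
Consider the Broadwell velocities together with a rest state. Thus $X=\{0,\pm\fe_1,\pm\fe_2\}\subset\R^2$, $\mu$ is uniform, and $\xi(\eta)=(\eta,|\eta|^2)$. Apart from exchanges, the only collision turns the pair $\pm\fe_1$ into the pair $\pm\fe_2$, or back.

\begin{proposition}
For this model, $\la^*(n)=1/n$ for every $n\ge2$. Moreover, $\la^{*,loc}(N)$ is of order $N^{-2}$ for $d=1$, of order $(N^2\log N)^{-1}$ for $d=2$, and of order $N^{-d}$ for $d\ge3$.
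\end{proposition}

\begin{proof}
By \eqref{eq:clr}, $H\ge1$ on the orthogonal complement of the symmetric functions. Given $\omega$, the numbers of sites in the states $\fe_1,-\fe_1,\fe_2,-\fe_2$ are $a_1+j$, $a_2+j$, $a_3-j$, $a_4-j$, with a single free integer $j$. On symmetric functions, $-H$ generates the birth and death chain with rates
\[
\beta(j)=\tfrac12(a_3-j)(a_4-j),\qquad\delta(j)=\tfrac12(a_1+j)(a_2+j).
\]
Take the difference of the eigenvalue equations at two consecutive points where the increment of a non-constant eigenfunction has largest modulus. This bounds the eigenvalue below by
\[
\min_j\{\beta(j)-\beta(j+1)+\delta(j+1)-\delta(j)\}\ge1 .
\]
For momentum $0$ and energy $2$, the chain has two states and eigenvalue $1$. Hence $\la^*(n)=1/n$.

Theorem \ref{thm:gen} now gives all the stated orders, except the upper bound for $d=2$. For that bound, take momentum $0$ and energy $2$, and let $x,y$ be the two sites not at rest. Put $f=\pm\log|x-y|$, with the sign determined by the axis of their velocities. Then $\nu(f)=0$ and $\nu(f^2)\ge c\log^2N$. Since $f$ vanishes when $x$ and $y$ are adjacent, only exchanges contribute to its energy. Thus
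\[
\cE^*(f)\le Cn^{-2}\sum_{x\ne y}|x-y|^{-2}\le CN^{-2}\log N . \qedhere
\]
\end{proof}

So when $d\ge2$, the strict inequality in (a) cannot be weakened to $\la^*(k)\ge1/k$. When $d=1$, condition (d) does not imply (a). The example also shows that the logarithm in \eqref{eq:add} is needed for $d=2$ in the general setting.

\end{document}
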